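# SENSITIVITY ANALYSIS IN PONTRYAGIN FORM FOR STATE-CONSTRAINED OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand, up to its second term, the value function of a perturbed optimal control problem near a strong solution. The problem has mixed constraints and pure state constraints of arbitrary orders. The solution is assumed to be regular (continuous control, finitely many junctions, linear independence, strict complementarity, second-order conditions). The perturbation must select a unique Pontryagin multiplier, interior to the set of Lagrange multipliers, and the linearized problem must be solvable with needle variations. The Hamiltonian may have a second, nondegenerate minimizer at finitely many times. The first-order term is then a maximum over Pontryagin multipliers. The remainder is $O(\varepsilon^2)$ exactly when the perturbation can be absorbed without using a second minimizer on a boundary arc. Otherwise it is equivalent to $C_*\varepsilon^{2-1/(k+1)}$, where $k\ge2$ is determined by the orders of the state constraints and $C_*>0$ by variational problems on the real line. If a second minimizer must be used on a boundary arc of a single first-order constraint, and the mixed constraints are qualified at all admissible controls, then the perturbed local infimum is not attained.

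**Key words.** optimal control, pure state and mixed constraints, Pontryagin multipliers, sensitivity analysis, partial relaxation, boundary layers

**AMS subject classifications.** 49K40, 49K15, 49J45, 90C31

## 1. Introduction

Stability and sensitivity of state-constrained control problems have mostly been studied for weak solutions. See Dontchev and Hager [10] and Bonnans and Hermant [3] for constraints of order one, and Malanowski and Maurer [14] and Hermant [13] for higher orders. The hypotheses of this theory make the multiplier unique, and the perturbed controls stay uniformly close to the reference control.

A strong solution can also react to a perturbation by needle variations. The relevant multipliers are then the Pontryagin multipliers, those for which the minimum principle holds. Second-order conditions with such multipliers go back to Milyutin and Osmolovskii [15]. Bonnans, Dupuis, and Pfeiffer [1, 2] obtained them for pure state and mixed constraints. For relaxed problems with final-state constraints, Bonnans, Pfeiffer, and Serea [6] computed a second-order expansion of the value function. It is suggested in [1, Remark 4.21] that such an analysis might extend to state and mixed constraints.

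This article carries out that analysis for regular solutions, and shows that a second-order expansion need not exist. The derivative of the value is a maximum over Pontryagin multipliers. When multipliers are not unique, it may be reached where the minimum principle is about to fail, so that the Hamiltonian has a second minimizer at some time. We call this a *tie*. A perturbation of size $\varepsilon$ then calls for a needle of length proportional to $\varepsilon$ at the tie.

On a boundary arc of order $q$, the needle moves the state across or off the boundary. Compensating for it over a time $\ell$ costs about $\varepsilon^2/\ell$. Meanwhile one must either spread the needle, at a cost $\varepsilon\ell^2$, or leave the boundary, at a cost $\varepsilon\ell^q$. This suggests

$$V(\varepsilon)=V(0)+\varepsilon V'(0)+C_*\varepsilon^{2-\frac1{k+1}}+o\big(\varepsilon^{2-\frac1{k+1}}\big),\qquad k=\max(q,2),$$

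with the exponents $5/3,\,7/4,\,9/5,\dots$

Theorem 3.2 proves this, with the exact constant, for any finite number of ties and constraints. It also gives the second-order expansion when needles on boundary arcs can be avoided. Besides the usual regularity and second-order conditions, it assumes that the maximizing multiplier is unique and interior to the set of Lagrange multipliers, that the ties are nondegenerate and away from junctions, and that the linearized problem is solvable. Theorem 4.1 shows, under a further qualification of the mixed constraints, that a needle forced on an arc of a single first-order constraint destroys the existence of solutions. To our knowledge both phenomena are new. They occur even when the unperturbed problem has a global solution with quadratic growth. A fractional exponent also appears in the semiconcavity estimate of Cannarsa, Capuani, and Cardaliaguet [8], which is a one-sided bound with respect to the initial data.

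Several tools are borrowed. The upper estimate uses Gamkrelidze's sliding modes [12], in the partially relaxed form of Dmitruk [9] and [1], and the duality approach to directional perturbations of [7, Chapter 4]. The lower estimate starts from a decomposition of the control, as in [5, 2]. The needle terms of the quadratic form resemble those for broken extremals in [15]. The new step is the analysis of the layers around the ties.

Section 2 contains the setting. The expansion is stated in section 3.1 and proved in sections 3.2–3.4. Section 4 treats the loss of existence. The layer problem is studied in Appendix A, the solvability condition in Appendix B, and an example in Appendix C.

**Notation.** We write $y_t$ for the value of $y$ at time $t$, and $D$ for differentiation in all variables but $t$. Derivatives without arguments are evaluated along the reference trajectory $(\bar u,\bar y)$. We set $\delta y=y-\bar y$, $\bar c_t=c(t,\bar u_t,\bar y_t)$, and $\bar g_t=g(t,\bar y_t)$. We abbreviate $\Phi(y_0,y_T)$ to $\Phi(y)$ and $D\Phi(z_0,z_T)$ to $D\Phi z$. The Dirac mass at $\tau$ is $\delta_\tau$, and $|A|$ is the Lebesgue measure of $A$. The letters $C$ and $\vartheta$ denote large and small positive constants independent of $\varepsilon$.

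## 2. Setting

### 2.1. The perturbed problem

Controls are essentially bounded and states are Lipschitz on $[0,T]$. Let $K_\Phi=\{0\}^{n_E}\times\mathbb R_-^{n_I}$ and fix a vector $b$. For $\varepsilon\ge0$, problem $(P_\varepsilon)$ is to minimize $\phi(y_0,y_T)$ subject to

$$\dot y_t=f(t,u_t,y_t),\quad c(t,u_t,y_t)\le0,\quad g(t,y_t)\le0\quad\text{for a.a. }t,\qquad \Phi(y_0,y_T)+\varepsilon b\in K_\Phi. \tag{2.1}$$

Let $(\bar u,\bar y)$ be feasible for $(P_0)$. We discard inactive endpoint inequalities, so that $\Phi(\bar y)=0$. For a small $r_0>0$, the value function is

$$V(\varepsilon)=\inf\{\phi(y):(u,y)\text{ feasible for }(P_\varepsilon),\ \|\delta y\|_\infty\le r_0\}.$$

Put $g_i^{(0)}=g_i$ and $g_i^{(l+1)}=D_tg_i^{(l)}+D_yg_i^{(l)}f$. The *order* $q_i$ is the first $l$ with $D_ug_i^{(l)}\not\equiv0$. If $\dot z=Df(v,z)$, then by [1, Lemma 4.4]

$$\tfrac{d}{dt}\,Dg_i^{(l)}z=Dg_i^{(l+1)}(v,z),\qquad l<q_i. \tag{2.2}$$

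*Remark 2.1.* Any smooth perturbation of the data that preserves the orders has the form (2.1). It suffices to add the parameter as a constant state with initial value $\varepsilon$.

### 2.2. Definitions and assumptions

Let $\Delta_{c,i}=\{\bar c_i=0\}$ and $\Delta_{g,i}=\{\bar g_i=0\}$.

*Assumption 1.*

- (i) The data are $C^\infty$ and the orders are finite. The set $\{u:c(t,u,y)\le0\}$ is bounded uniformly for $|y-\bar y_t|\le1$.
- (ii) The control $\bar u$ is continuous. At each time, the gradients $D_uc_i$ and $D_ug_i^{(q_i)}$ of the active constraints are linearly independent.
- (iii) Each $\Delta_{g,i}$ lies in $(0,T)$ and consists of finitely many nontrivial intervals (*boundary arcs*) and isolated points (*touch points*). At a touch point, $q_i\ge2$ and $g_i^{(2)}<0$.

Part (ii) implies the *inward condition*: $\bar c+D_uc\,\bar v\le-\vartheta$ for some $\bar v\in L^\infty$.

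Let $H[p]=pf$ and $H^a[p,\nu]=pf+\nu c$. Consider $\beta\ge0$ and $\lambda=(\Psi,\nu,\mu)$, where the inequality part $\Psi^I$ of $\Psi$, the function $\nu\in L^\infty$, and the measure $\mu$ are nonnegative, with $\nu\bar c=0$ and $\int d\mu\,\bar g=0$. A nonzero pair $(\beta,\lambda)$ is a *generalized Lagrange multiplier* if some $p=p^\lambda$ of bounded variation satisfies

$$-dp=D_yH^a[p,\nu]\,dt+d\mu\,Dg,\qquad(-p_0,p_T)=D(\beta\phi+\Psi\Phi),\qquad D_uH^a[p,\nu]=0.$$

It is a *generalized Pontryagin multiplier* if moreover, for a.a. $t$, $\bar u_t$ minimizes $H[p_t](t,\cdot,\bar y_t)$ over $U(t)=\operatorname{cl}\{u:c(t,u,\bar y_t)<0\}$. We denote by $\Lambda_L$ and $\Lambda_P$ the corresponding convex sets of $\lambda$ with $\beta=1$.

Let $Y$ be the space of all $D\Phi z$, where $v\in L^2$, $\dot z=Df(v,z)$, and

$$Dc_i(v,z)=0\ \text{ a.e. on }\Delta_{c,i},\qquad Dg_i\,z=0\ \text{ on }\Delta_{g,i},\qquad\text{for all }i. \tag{2.3}$$

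*Assumption 2.*

- (i) The function $\Psi b$ has a unique maximizer $\bar\lambda$ over $\Lambda_P$, with costate $\bar p$.
- (ii) We have $\bar\Psi^I>0$, $\bar\nu_i>0$ a.e. on $\Delta_{c,i}$, and $\operatorname{supp}\bar\mu_i=\Delta_{g,i}$. The matrix $D^2_{uu}H^a[\bar p,\bar\nu]$ is uniformly positive definite.
- (iii) Every $\Psi\in\bar\Psi+Y^\perp$ close to $\bar\Psi$ is the first component of an element of $\Lambda_L$.

The classical controllability condition is $Y^\perp=\{0\}$, and it implies (iii). In general, (iii) says that every defect of controllability comes from multipliers on both sides of $\bar\lambda$.

**Definition 2.2.** A *tie* is a pair $(\tau,u)$ such that $u\ne\bar u_\tau$, $c(\tau,u,\bar y_\tau)\le0$, and $H[p](\tau,u,\bar y_\tau)\le H[p](\tau,\bar u_\tau,\bar y_\tau)$ for a one-sided limit $p$ of $\bar p$ at $\tau$.

For a tie $(\tau_j,u_j)$, let $\mathcal C_j$ and $\mathcal G_j$ index the mixed and state constraints active at $\tau_j$ along $(\bar u,\bar y)$. The tie is *free* if $\mathcal G_j=\emptyset$. We put

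$$[F]_j=F(\tau_j,u_j,\bar y_{\tau_j})-F(\tau_j,\bar u_{\tau_j},\bar y_{\tau_j}),\qquad a_{ij}=[g_i^{(q_i)}]_j,\qquad G_j=\big((c_i)_{i\in\mathcal C_j},(g_i^{(q_i)})_{i\in\mathcal G_j}\big).$$

*Assumption 3.* There are finitely many ties $(\tau_j,u_j)$, $1\le j\le J$, and their times are distinct points of $(0,T)$. For each $j$:

- (i) Near $\tau_j$, the set of active constraints is constant and $\bar u$ is $C^\infty$.
- (ii) We have $\bar\nu_{i,\tau_j}>0$ for $i\in\mathcal C_j$. For $i\in\mathcal G_j$, the density $\eta_{ij}$ of $\bar\mu_i$ at $\tau_j$ is positive.
- (iii) The point $u_j$ is a local solution of $\min\{H[\bar p_{\tau_j}](\tau_j,u,\bar y_{\tau_j}):c(\tau_j,u,\bar y_{\tau_j})\le0\}$. It satisfies linear independence, strict complementarity, and the second-order sufficient condition.
- (iv) The function $\Gamma_j$ defined in (2.4) satisfies $\gamma_j:=\ddot\Gamma_j(\tau_j)>0$.
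- (v) If $\mathcal G_j\ne\emptyset$, then $a_{ij}\ne0$ for some $i$ of minimal order in $\mathcal G_j$.

Under (i), every multiplier is smooth near $\tau_j$, so that (ii) makes sense. Indeed, as in [4], put

$$d\eta_i^1=-d\mu_i,\qquad\dot\eta_i^{l+1}=-\eta_i^l,\qquad\tilde p=p-\sum_{i\in\mathcal G_j}\sum_{l=1}^{q_i}\eta_i^lDg_i^{(l-1)},\qquad\tilde\nu=(\nu_i,\eta_i^{q_i}).$$

Then $-\dot{\tilde p}=\tilde pD_yf+\tilde\nu D_yG_j$ and $\tilde pD_uf+\tilde\nu D_uG_j=0$. Since $D_uG_j$ is onto, $\tilde p$ solves a linear equation with smooth coefficients.

By (iii) and the implicit function theorem, $u_j$ extends to a local solution that is smooth in $(t,y,p)$ and has uniform quadratic growth. We denote its value for $p=\bar p_t$ by $\hat u_j(t,y)$, and set

$$\Gamma_j(t)=H[\bar p_t](t,\hat u_j(t,\bar y_t),\bar y_t)-H[\bar p_t](t,\bar u_t,\bar y_t). \tag{2.4}$$

Since $\hat u_j(t,\bar y_t)\in U(t)$, we have $\Gamma_j\ge0$. Hence $\Gamma_j(\tau_j)=\dot\Gamma_j(\tau_j)=0$.

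### 2.3. Expansion of the Lagrangian

For a generalized Lagrange multiplier, let

$$\mathcal H[\lambda](t,u,y)=H[p_t](t,u,y)-H[p_t](t,\bar u_t,\bar y_t)-D_yH^a[p_t,\nu_t]\,\delta y .$$

Integration by parts of $p\,\delta\dot y$ gives, for any solution of the state equation,

$$\begin{aligned}&\beta(\phi(y)-\phi(\bar y))+\Psi(\Phi(y)-\Phi(\bar y))+\int d\mu\,g(t,y)\\&\quad=\int\mathcal H[\lambda](t,u,y)\,dt+\tfrac12\int d\mu\,D^2g(\delta y)^2+\tfrac12D^2(\beta\phi+\Psi\Phi)(\delta y)^2+O(\|\delta y\|_\infty^3).\end{aligned}\tag{2.5}$$

By Taylor's formula,

$$\mathcal H[\lambda](t,u,y)=-\nu_tc(t,u,y)+\tfrac12\mathsf H(u-\bar u_t,\delta y)^2, \tag{2.6}$$

$$\mathcal H[\bar\lambda](t,\hat u_j(t,y),y)=\Gamma_j(t)+\pi_j(t)\delta y+O(|\delta y|^2). \tag{2.7}$$

Here $\mathsf H$ is an average of $D^2H^a[p_t,\nu_t]$ over the segment from $(\bar u_t,\bar y_t)$ to $(u,y)$, and (2.7) defines the smooth function $\pi_j$.

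**Lemma 2.3.** *There are $r_1,\vartheta>0$ and small disjoint compact intervals $I_j$ centered at $\tau_j$ with the following property. For a.a. $t$, all $y$ uniformly close to $\bar y_t$, and all $u$ with $c(t,u,y)\le0$, the following cases are disjoint, and for $\lambda=\bar\lambda$:*

- (A) *if $|u-\bar u_t|\le r_1$, then $\mathsf H_{uu}\ge\vartheta\,\mathrm{Id}$;*
- (B$_j$) *if $t\in I_j$ and $|u-u_j|\le r_1$, then $\mathcal H(t,u,y)\ge\mathcal H(t,\hat u_j,y)+\vartheta|u-\hat u_j|^2$ and $\Gamma_j(t)\ge\vartheta(t-\tau_j)^2$;*
- (Z) *otherwise, $\mathcal H(t,u,y)\ge\vartheta$.*

*Proof.* The first two statements follow from Assumptions 2(ii) and 3(iii)–(iv). If the third failed along a sequence with $\delta y\to0$ and $\vartheta\to0$, then a subsequence of $(t,u)$ would converge to a tie. It would eventually fall in a case (B$_j$). □

## 3. Expansion of the value function in Pontryagin form

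### 3.1. Statement

**3.1.1. The linearized problem.** Let $h_j[\lambda]=p^\lambda_{\tau_j}[f]_j$, so that $h_j[\bar\lambda]=0$. The set of admissible needle lengths is

$$M=\{m\in\mathbb R_+^J:F_\lambda(m)=0\text{ for all }\lambda\in\Lambda_L\},\qquad F_\lambda(m)=(\Psi-\bar\Psi)b+\sum_jm_jh_j[\lambda].$$

It is a polyhedron. For $X\in\mathbb R^{\mathcal G_j}$, define at time $\tau_j$ the positive definite form

$$Q_j(X)=\min\{D^2_{uu}H^a[\bar p,\bar\nu](v)^2:D_uG_j\,v=(0,X)\}.$$

Fix a smooth right inverse $R_j(t)$ of $D_uG_j$ on $I_j$ such that $R_j(\tau_j)(0,X)$ realizes this minimum. Let $R_{ij}$, $i\in\mathcal G_j$, be its columns associated with the state constraints, and let

$$\xi_j=[f]_j-\sum_{i\in\mathcal G_j}a_{ij}\,(D_uf\,R_{ij})(\tau_j).$$

Then $Dg_i^{(l)}\xi_j=0$ for $i\in\mathcal G_j$ and $l<q_i$. We denote by $\mathcal S(\theta)$ the set of $(v,z,m)$, with $v\in L^2$ and $m\in\mathbb R^J_+$, that satisfy (2.3), $D\Phi z+\theta b=0$, and

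$$dz=Df(v,z)\,dt+\sum_jm_j\xi_j\,\delta_{\tau_j}. \tag{3.1}$$

Let $\mathcal S_\infty(\theta)$ be the subset where $m_j=0$ at all ties that are not free. On it we define

$$\begin{aligned}\Omega(v,z,m)={}&\int D^2H^a[\bar p,\bar\nu](v,z)^2dt+D^2(\phi+\bar\Psi\Phi)(z)^2+\int d\bar\mu\,D^2g(z)^2\\&+\sum_{i}\sum_{\tau\text{ touch point of }g_i}\bar\mu_i(\{\tau\})\frac{(Dg_i^{(1)}z_\tau)^2}{|g_i^{(2)}(\tau,\bar u_\tau,\bar y_\tau)|}+\sum_jm_j\,\pi_j(\tau_j)(z_{\tau_j-}+z_{\tau_j+}).\end{aligned}$$

For $m=0$ this is the quadratic form of [1].

*Assumption 4.* The set $M$ is nonempty, and $\Omega>0$ on $\mathcal S_\infty(0)\setminus\{0\}$.

The first condition is automatic if $\Lambda_L=\{\bar\lambda\}$, or if some $\lambda\in\Lambda_L$ has $h_j[\lambda]>0$ for all $j$; see Appendix B.

**3.1.2. The layer problem.** The *order of a tie* is $k_j=\max(2,\min_{i\in\mathcal G_j}q_i)$, with $k_j=\infty$ for a free tie. Put $\kappa_j=2-1/(k_j+1)$.

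**Definition 3.1.** Let $k_j<\infty$. A *profile* consists of $X\in L^2(\mathbb R;\mathbb R^{\mathcal G_j})$, a finite measure $\rho\ge0$ on $\mathbb R$, and functions $W_i\in L^1(\mathbb R)$ for those $i\in\mathcal G_j$ with $q_i\le k_j$, such that

$$W_i\le0,\qquad W_i^{(q_i)}=X_i+a_{ij}\rho\quad\text{as distributions.} \tag{3.2}$$

We require that $W_i=0$ if $q_i=1$, and that $\rho$ be concentrated at $0$ if $k_j\ge3$. The *mass* of the profile is $\rho(\mathbb R)$, and its *energy* is

$$\frac12\int Q_j(X)\,d\sigma+\sum_{q_i=k_j}\eta_{ij}\int|W_i|\,d\sigma+\frac{\gamma_j}2\int\sigma^2d\rho .$$

We denote by $E_j$ the infimum of the energy over profiles of mass one.

By Lemma A.1, $0<E_j<\infty$. Proposition A.2 gives its value in two basic cases.

**3.1.3. Main result.** With the convention $\min\emptyset=\infty$, let

$$k=\max_{m\in M}\ \min\{k_j:m_j>0\}\in\{2,3,\dots,\infty\},\qquad\kappa=2-\frac1{k+1}.$$

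**Theorem 3.2.** *Let Assumptions 1–4 hold and let $r_0$ be small enough. Then $V(0)=\phi(\bar y)$, and the following holds as $\varepsilon\downarrow0$.*

(i) *If $k=\infty$, then*

$$V(\varepsilon)=V(0)+\varepsilon\max_{\lambda\in\Lambda_P}\Psi b+\frac{\varepsilon^2}2\min_{\mathcal S_\infty(1)}\Omega+o(\varepsilon^2).$$

(ii) *If $k<\infty$, then*

$$V(\varepsilon)=V(0)+\varepsilon\max_{\lambda\in\Lambda_P}\Psi b+C_*\varepsilon^\kappa+o(\varepsilon^\kappa),$$

*where*

$$C_*=\min\Big\{\sum_{k_j=k}E_jm_j^\kappa:\ m\in M,\ m_j=0\text{ whenever }k_j<k\Big\}>0. \tag{3.3}$$

The minimum in (3.3) is attained because projections of polyhedra are closed. It is positive by the maximality of $k$. Assumptions 1–4 are in force for the rest of section 3.

### 3.2. Solvability and density

We call $(v,z)$ *radial* if $v$ is bounded, $Dc_i(v,z)=0$ a.e. near $\Delta_{c,i}$, and $Dg_iz=0$ near the boundary arcs of $g_i$ and at its touch points.

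**Lemma 3.3.**

- (i) *For $\lambda\in\Lambda_L$ we have $\Psi-\bar\Psi\in Y^\perp$. For fixed $m$, $F_\lambda(m)$ is a linear function of $\Psi-\bar\Psi$.*
- (ii) *We have $m\in M$ if and only if $(v,z,m)\in\mathcal S(1)$ for some $(v,z)$.*
- (iii) *For fixed $m$, the radial pairs are dense among these $(v,z)$, for the norm $\|v\|_2+|z_0|$.*

*Proof.* (a) For small $r$, let $\Delta^r_{c,i}=\{\bar c_i\ge-r\}$, and let $\Delta^r_{g,i}$ be the closed $r$-neighborhood of $\Delta_{g,i}$. We claim that any data $\psi_i\in L^s(\Delta^r_{c,i})$ and $w_i\in W^{q_i,s}(\Delta^r_{g,i})$ are the restrictions of $Dc_i(v,z)$ and $Dg_iz$, for some $v$ with $\dot z=Df(v,z)$ and $z_0=0$. Moreover, $v$ is given by one linear operator, bounded for both $s=2$ and $s=\infty$.

By compactness, the gradients in Assumption 1(ii) remain uniformly independent on the sets of index $2r$. On these sets we can thus prescribe $Dc_i(v,z)$ and $Dg_i^{(q_i)}(v,z)$ by a bounded linear feedback. Extend $w_i$ by Taylor polynomials. On a component $[t_0,t_1]$ of $\Delta^{2r}_{g,i}$, prescribe

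$$Dg_i^{(q_i)}(v,z)=(w_i+\chi P)^{(q_i)}.$$

Here $P$ is the Taylor polynomial of degree $q_i-1$ of $Dg_iz-w_i$ at $t_0$, and the cutoff $\chi$ equals $1$ near $t_0$ and $0$ on $\Delta^r_{g,i}$. Solving forward in time and using (2.2) proves the claim.

(b) Fix $m\ge0$. For solutions of (3.1), the choice of $\xi_j$ ensures that $Dg_iz\in W^{q_i,2}(\Delta^r_{g,i})$. By (a), the affine space $L_m$ of solutions of (3.1) and (2.3) is nonempty.

Let $\lambda\in\Lambda_L$. Since $p^\lambda D_ufR_{ij}=-\nu D_ucR_{ij}=0$, we have $p^\lambda_{\tau_j}\xi_j=h_j[\lambda]$. Integration by parts gives $D\phi z+\Psi D\Phi z=\sum_jm_jh_j[\lambda]$ on $L_m$. Subtracting the same identity for $\bar\lambda$, we get

$$F_\lambda(m)=(\Psi-\bar\Psi)(D\Phi z+b)\qquad\text{on }L_m .$$

This proves (i). By Assumption 2(iii), the differences $\Psi-\bar\Psi$ span $Y^\perp$. Hence $m\in M$ if and only if $D\Phi z+b\in Y=D\Phi(L_0)$, which proves (ii).

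(c) Let $(v,z)\in L_m$. Take bounded $v^n\to v$ in $L^2$, and let $z^n$ solve (3.1) with $z^n_0=z_0$. The bounded functions $\psi_i^n=Dc_i(v^n,z^n)\mathbf 1_{\{\bar c_i<-1/n\}}$ converge to $Dc_i(v,z)$ in $L^2$.

Next, $Dg_iz$ is a limit in $W^{q_i,2}(\Delta^r_{g,i})$ of smooth functions $w_i^n$ that vanish near the boundary arcs and at the touch points. Near an arc, translate outward and mollify. Near a touch point, mollify and subtract a constant.

Apply (a) to $\psi^n_i-Dc_i(v^n,z^n)$ and $w_i^n-Dg_iz^n$. The resulting corrections are bounded and tend to zero in $L^2$, so radial pairs are dense in $L_m$. In particular, $D\Phi$ maps the radial part of $L_0$ onto the finite-dimensional space $Y$. The error in the endpoint equation lies in $Y$ and tends to zero, so a small radial correction removes it. □

### 3.3. Upper estimate

**3.3.1. Restoring feasibility by partial relaxation.** Under the inward condition, [1, Lemma 3.4] provides controls $u^l\in L^\infty$ and numbers $\vartheta_l>0$ such that, for a.a. $t$, $c(t,u^l_t,\bar y_t)\le-\vartheta_l$ and $\{u^l_t\}_l$ is dense in $U(t)$. A *relaxed direction* is a solution of

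$$\dot z=Df(v,z)+\sum_l\alpha^l\big(f(t,u^l,\bar y)-f(t,\bar u,\bar y)\big),$$

with $v\in L^\infty$ and finitely many bounded weights $\alpha^l\ge0$.

Let $\mathcal X=\mathbb R^{n_E+n_I}\times L^\infty\times C([0,T])$, and identify $b$ with $(b,0,0)$. For $e=(e_\Phi,e_c,e_g)\in\mathcal X$, put $\langle\lambda,e\rangle=\Psi e_\Phi+\int\nu e_c\,dt+\int d\mu\,e_g$. Let $S(e)$ be the infimum of $D\phi z$ over the relaxed directions such that, for some $K\ge0$,

$$D\Phi z+e_\Phi\in K_\Phi,\qquad Dc(v,z)+e_c+K\bar c\le0,\qquad Dg\,z+e_g+K\bar g\le0. \tag{3.4}$$

**Lemma 3.4.** *Let $\mathcal K\subset\mathcal X$ be compact and $\zeta>0$. There is $L\ge0$ such that $S(Lb+e)<L\bar\Psi b+\langle\bar\lambda,e\rangle+\zeta$ for all $e$ in a neighborhood of $\mathcal K$.*

*Proof.* Let $\mathcal A$ be the convex cone of pairs $(\sigma,e)$ such that, for some $L\ge0$, a relaxed direction satisfies (3.4) for $Lb+e$ and has $D\phi z\le L\bar\Psi b+\sigma$. It is stable under increasing $\sigma$ and under decreasing the inequality components of $e$. So either $\mathcal A$ has nonempty interior, or its equality components lie in a hyperplane.

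We claim that $P=(\langle\bar\lambda,e\rangle+\zeta,e)$ is interior to $\mathcal A$, for all $e$ and all $\zeta>0$. If not, then in both cases some nonzero functional $(\sigma,e')\mapsto\beta\sigma-\langle\lambda,e'\rangle$ is nonnegative on $\mathcal A$ and nonpositive at $P$. The number $\beta$ and the inequality components of $\lambda$ are nonnegative. For all relaxed directions and all $K,L\ge0$,

$$\beta D\phi z+\big\langle\lambda,(D\Phi z,\ Dc(v,z)+K\bar c,\ Dg\,z+K\bar g)\big\rangle+L(\Psi b-\beta\bar\Psi b)\ge0 .$$

Varying $K$ and $L$ gives complementarity and $\Psi b\ge\beta\bar\Psi b$. A priori $\nu\in(L^\infty)^*$. Taking $v=\psi\bar v$ with a scalar $\psi\ge0$, the inward condition gives $\langle\nu,\psi\mathbf 1\rangle\le C\|\psi\|_1$, so $\nu\in L^\infty$. Varying $v$, $z_0$, and the $\alpha^l$ now shows that $(\beta,\lambda)$ is a generalized Pontryagin multiplier.

Thus $(\bar\lambda+\lambda)/(1+\beta)$ maximizes $\Psi b$ over $\Lambda_P$. By uniqueness, $\lambda=\beta\bar\lambda$, and so $\beta>0$. The functional takes the value $\beta\zeta>0$ at $P$, a contradiction.

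The claim for $e=b$ gives $S(b)\le\bar\Psi b$. By sublinearity, $S(Lb+e)-L\bar\Psi b$ is therefore nonincreasing in $L$. Given $e$, choose finitely many points near $e$ whose equality components surround those of $e$ and whose other components are uniformly larger. One $L$ serves for all of them. By convexity and monotonicity, it serves for a neighborhood of $e$. We conclude by compactness. □

A *relaxed trajectory* is a solution of

$$\dot y=f(t,u,y)+\sum_j\alpha_j\big(f(t,\hat u_j(t,y),y)-f(t,u,y)\big),$$

with $\alpha_j\ge0$ supported in $I_j$. Identity (2.5) holds for it, with the corresponding convex combination of values of $\mathcal H$.

**Lemma 3.5.** *Let $(u^\varepsilon,\alpha^\varepsilon,y^\varepsilon)$ be relaxed trajectories converging uniformly to $(\bar u,0,\bar y)$. Let the distance from $e^\varepsilon$ to a compact subset of $\mathcal X$ tend to zero. Assume that $\Phi(y^\varepsilon)+\varepsilon b=\varepsilon^\kappa e^\varepsilon_\Phi$ and that, for some $r>0$,*

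$$c_i(t,u^\varepsilon,y^\varepsilon)\le\varepsilon^\kappa e^\varepsilon_{c,i}\ \text{ where }\bar c_i\ge-r,\qquad g_i(t,y^\varepsilon)\le\varepsilon^\kappa e^\varepsilon_{g,i}\ \text{ where }\bar g_i\ge-r.$$

*If $\phi(y^\varepsilon)+\varepsilon^\kappa\langle\bar\lambda,e^\varepsilon\rangle\le\phi(\bar y)+\varepsilon\bar\Psi b+(C_0+o(1))\varepsilon^\kappa$, then $V(\varepsilon)$ satisfies the same bound.*

*Proof.* Fix $\zeta>0$, take $L$ from Lemma 3.4, and put $\varepsilon'=\varepsilon-L\varepsilon^\kappa$. It suffices to consider sequences $\varepsilon\to0$ along which $e^{\varepsilon'}$ has a limit $e$.

Let $\Sigma\subset\mathbb R^{n_E}$ be a small simplex with $0$ in its interior. For $x\in\Sigma$, define $e(x)$ by adding $x$ to the equality components of $e$ and a small $\zeta'>0$ to the others. At each vertex, choose a direction that satisfies (3.4) for $Lb+e(x)$ and has

$$D\phi z\le L\bar\Psi b+\langle\bar\lambda,e\rangle+2\zeta.$$

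Interpolate affinely on $\Sigma$, with a common $K\ge1$.

Now modify the trajectory of index $\varepsilon'$. Add $\varepsilon^\kappa(v,z_0)$ to its control and initial state, and give the weights $\varepsilon^\kappa\alpha^l$ to the controls $u^l$. The state is a $C^1$ function of these data in $L^\infty$, so it changes by $\varepsilon^\kappa(z+o(1))$. Uniformly in $x$, we obtain

$$\Phi^E+\varepsilon b^E=\varepsilon^\kappa(-x+o(1)),\qquad\phi\le\phi(\bar y)+\varepsilon\bar\Psi b+(C_0+2\zeta+o(1))\varepsilon^\kappa. \tag{3.5}$$

All inequality constraints hold with a positive margin. For instance, where $\bar c_i\ge-\min(r,\zeta'/2K)$ we have $c_i\le\varepsilon^\kappa(-\zeta'/2+o(1))$. Elsewhere we use the uniform convergence of $c_i$ to $\bar c_i$.

Take a fine partition of $[0,T]$ containing the endpoints of the $I_j$. On each of its intervals, use the modes in turn, each for a time equal to the integral of its weight. By the approximation lemma for sliding modes [12], the resulting states are continuous in $x$ and converge to the relaxed states, uniformly in $(t,x)$, as the mesh tends to zero.

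The modes $\hat u_j(t,y)$ and $u^l$ satisfy the mixed constraints. For a fine mesh, the inequality constraints and (3.5) therefore persist. Brouwer's theorem gives $x\in\Sigma$ for which the equality constraints hold. Since $\zeta$ is arbitrary, the lemma follows. □

**3.3.2. Construction of the layers.**

**Proposition 3.6.** *The expansions of Theorem 3.2 hold as upper estimates, with $\phi(\bar y)$ in place of $V(0)$ and $\inf\Omega$ in place of $\min\Omega$.*

*Proof.* If $k<\infty$, let $m$ be optimal in (3.3) and let $(v,z,m)\in\mathcal S(1)$ be radial. If $k=\infty$, let $(v,z,m)$ be any radial element of $\mathcal S_\infty(1)$. These choices suffice by Lemma 3.3 and the continuity of $\Omega$. Fix $\zeta>0$.

(a) *The layers.* Suppose that $m_j>0$ and $k_j<\infty$. Lemma A.1 gives a regular profile of mass $m_j$ and energy at most $E_jm_j^{\kappa_j}+\zeta$. With $\ell=\varepsilon^{1/(k_j+1)}$ and $\sigma=(t-\tau_j)/\ell$, put on $I_j$

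$$w_i=\ell^{q_i-1}W_i(\sigma),\qquad x=\ell^{-1}X(\sigma),\qquad\omega=\ell^{-1}\rho(\sigma).$$

If $k_j\ge3$, so that $\omega=m_j\delta_{\tau_j}$, convolve all three with a smooth even probability kernel of width $\varepsilon^{2/3}$. At a free tie, let $\omega$ be $m_j$ times this kernel, centered at $\tau_j$. In all other cases, and outside the $I_j$, set these functions to zero.

On $I_j$ they are supported in an interval shrinking to $\tau_j$, the *layer*. They satisfy $w_i\le0$, $w_i^{(q_i)}=x_i+a_{ij}\omega$, $\int\omega=m_j$, and $\int(t-\tau_j)\omega=0$. Since $k_j\ge k$ whenever $m_j>0$,

$$\begin{gathered}\|\varepsilon\omega\|_\infty\to0,\qquad|t-\tau_j|\,\omega+\|x\|_1\le C,\\ \varepsilon^2\|x\|_\infty+\varepsilon\|w\|_1+\varepsilon\int(t-\tau_j)^2\omega\le C\varepsilon^\kappa.\end{gathered}\tag{3.6}$$

Consider

$$\mathcal F_j=\frac{\varepsilon^2}2\int_{I_j}Q_j(x)\,dt+\varepsilon\int_{I_j}d\bar\mu\,|w|+\varepsilon\int_{I_j}\Gamma_j\,\omega\,dt .$$

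By scaling, $\mathcal F_j\le(E_jm_j^\kappa+\zeta+o(1))\varepsilon^\kappa$ if $k_j=k<\infty$. In all other cases $\mathcal F_j=o(\varepsilon^\kappa)$.

(b) *The relaxed trajectory.* Take $y_0=\bar y_0+\varepsilon z_0$ and $\alpha_j=\varepsilon\omega\mathbf 1_{I_j}$. Outside the $I_j$, let $u=\bar u+\varepsilon v$. On $I_j$, define $u\in\bar u+\varepsilon v+\operatorname{range}R_j(t)$ as a feedback by

$$\begin{aligned}c_i(t,u,y)&=0,&&i\in\mathcal C_j,\\(1-\varepsilon\omega)\,g_i^{(q_i)}(t,u,y)+\varepsilon\omega\,g_i^{(q_i)}(t,\hat u_j,y)&=\varepsilon w_i^{(q_i)},&&i\in\mathcal G_j.\end{aligned}\tag{3.7}$$

Let $a_i(t)=g_i^{(q_i)}(t,\hat u_j(t,\bar y_t),\bar y_t)$. By (3.6), $w_i^{(q_i)}-a_i\omega=x_i+O(1)$. The implicit function theorem therefore solves (3.7), with $|u-\bar u|\le C(n+|\delta y|)$, where $n=\varepsilon(1+|x|)$. By Gronwall's lemma the trajectory exists on $[0,T]$, and $\delta y=O(\varepsilon)$.

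Let $\tilde y=\delta y-\varepsilon z$. On $I_j$ we have $DG_j(v,z)=0$, so linearizing (3.7) gives

$$u-\bar u=\varepsilon v-R_jD_yG_j\,\tilde y+\varepsilon\sum_iR_{ij}\big(w_i^{(q_i)}-a_i\omega\big)+O\big(n(n+\varepsilon\omega)\big). \tag{3.8}$$

Consequently,

$$\begin{aligned}d\tilde y={}&(D_yf-D_ufR_jD_yG_j)\,\tilde y\,dt+\varepsilon\sum_iD_ufR_{ij}\,w_i^{(q_i)}dt\\&+\varepsilon\,\xi(t)(\omega\,dt-m_j\delta_{\tau_j})+O\big(n(n+\varepsilon\omega)\big)dt,\end{aligned}$$

where $\xi$ is smooth and $\xi(\tau_j)=\xi_j$. Outside the $I_j$, $\dot{\tilde y}=D_yf\,\tilde y+O(\varepsilon^2)$.

We apply variation of constants across a layer, where the coefficients are smooth.

- After $q_i$ integrations by parts, the terms in $w$ contribute $O(\varepsilon\|w\|_1)$.
- The measure $\omega\,dt-m_j\delta_{\tau_j}$ annihilates affine functions, so it contributes $O(\varepsilon\int(t-\tau_j)^2\omega)$.
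- The remainder contributes $O(\varepsilon\|n\|_\infty)$.

By (3.6), $\tilde y=O(\varepsilon^\kappa)$ outside the layers. Hence also $\dot{\tilde y}=O(\varepsilon^\kappa)$ outside the $I_j$.

(c) *The errors.* The vector $e_\Phi=\varepsilon^{-\kappa}(\Phi(y)+\varepsilon b)$ is bounded. Let $e_c=0$ on the $I_j$, and elsewhere let

$$e_c=\varepsilon^{-\kappa}\big(c(t,u,y)-\bar c-\varepsilon Dc(v,z)\big)=\varepsilon^{-\kappa}D_yc\,\tilde y+\tfrac12\varepsilon^{2-\kappa}D^2c(v,z)^2+o(1).$$

By Ascoli's theorem, $e_c$ approaches a compact subset of $L^\infty$.

Near the boundary arcs, let $e_{g,i}=\varepsilon^{-\kappa}(g_i(t,y)-\bar g_i-\varepsilon w_i)$. This function is bounded in $W^{1,\infty}$. Outside the $I_j$ this follows from (b), since $Dg_iz=0$. On $I_j$, (3.7) shows that it is a polynomial of degree less than $q_i$, and its derivatives at the left endpoint are bounded by (b) and (2.2).

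On a fixed neighborhood of a touch point $\tau$, the function $g_i(t,y)-\bar g_i-\varepsilon Dg_iz$ is $O(\varepsilon^\kappa)$ in $W^{1,\infty}$. The maximum of $g_i(t,y)$ on this neighborhood is therefore

$$g_i(\tau,y_\tau)+\frac{\varepsilon^2(Dg_i^{(1)}z_\tau)^2}{2|g_i^{(2)}|}+o(\varepsilon^2)=O(\varepsilon^\kappa). \tag{3.9}$$

Let $e_{g,i}$ equal $\varepsilon^{-\kappa}$ times this maximum there, and extend $e_g$ to $[0,T]$ with bounded $W^{1,\infty}$ norm. The errors now satisfy the hypotheses of Lemma 3.5.

(d) *The cost.* By (2.5)–(2.7) and (3.9), the quantity $\phi(y)+\varepsilon^\kappa\langle\bar\lambda,e\rangle-\phi(\bar y)-\varepsilon\bar\Psi b$ equals

$$\begin{aligned}&\tfrac12\int(1-\varepsilon\omega)\mathsf H(u-\bar u,\delta y)^2+\varepsilon\sum_j\int_{I_j}\omega\,(\Gamma_j+\pi_j\delta y)+\varepsilon\int d\bar\mu\,|w|\\&+\tfrac12\int d\bar\mu\,D^2g(\delta y)^2+\tfrac12D^2(\phi+\bar\Psi\Phi)(\delta y)^2+\varepsilon^2\sum_{i,\tau}\bar\mu_i(\{\tau\})\frac{(Dg_i^{(1)}z_\tau)^2}{2|g_i^{(2)}|}+o(\varepsilon^2).\end{aligned}$$

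If $k<\infty$, then (3.8) gives $u-\bar u=\varepsilon R_j(\tau_j)(0,x)+o(\varepsilon|x|)+O(\varepsilon)$ on $I_j$. The expression is then $\sum_j\mathcal F_j+o(\varepsilon^\kappa)$.

If $k=\infty$, then $(u-\bar u,\delta y)/\varepsilon\to(v,z)$ boundedly, and locally uniformly away from the $\tau_j$. In a layer, $\delta y_t/\varepsilon=z_{\tau_j-}+[f]_j\int_{I_j\cap[0,t]}\omega+o(1)$, so that

$$\int_{I_j}\omega\,\delta y/\varepsilon\to\tfrac12m_j(z_{\tau_j-}+z_{\tau_j+}).$$

The expression is then $\frac12\varepsilon^2\Omega(v,z,m)+o(\varepsilon^2)$. In both cases Lemma 3.5 concludes the proof, since $\zeta$ is arbitrary. □

### 3.4. Lower estimate

**3.4.1. Decomposition.** Let $(u,y)$ be feasible for $(P_\varepsilon)$, with $\|\delta y\|_\infty$ small. Partition $[0,T]$ into sets $A,B_1,\dots,B_J,Z$ according to Lemma 2.3. Put $v=(u-\bar u)\mathbf 1_A$ and

$$s=\varepsilon+|\delta y_0|+\|v\|_2+\sum_j|B_j|+|Z|,\qquad\mathcal E=\phi(y)-\phi(\bar y)-\varepsilon\bar\Psi b.$$

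Gronwall's lemma gives $\|\delta y\|_\infty\le Cs$. From now on $\mathsf H$ is computed at $(\bar u+v,y)$, so that $\mathsf H_{uu}\ge\vartheta\,\mathrm{Id}$ a.e. Every term of

$$N=-\bar\Psi(\Phi(y)+\varepsilon b)-\int_A\bar\nu\,c(t,u,y)-\int d\bar\mu\,g(t,y)+\sum_j\int_{B_j}\big(\Gamma_j+\vartheta|u-\hat u_j|^2\big)+\vartheta|Z|$$

is nonnegative. By (2.5)–(2.7) and Lemma 2.3,

$$\begin{aligned}\mathcal E\ge{}&N+\tfrac12\int_A\mathsf H(v,\delta y)^2+\sum_j\int_{B_j}\pi_j\delta y\\&+\tfrac12\int d\bar\mu\,D^2g(\delta y)^2+\tfrac12D^2(\phi+\bar\Psi\Phi)(\delta y)^2-Cs\|\delta y\|_\infty^2 .\end{aligned}\tag{3.10}$$

In particular,

$$N+\tfrac\vartheta2\|v\|_2^2\le\mathcal E+Cs\|\delta y\|_\infty. \tag{3.11}$$

We omit the index of sequences below.

**Lemma 3.7.** *Consider a sequence of feasible trajectories and of positive numbers $d\to0$ such that $s\le Cd$ and $\mathcal E\le Cd^2$. Then $N=O(d^2)$. Along a subsequence,*

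$$\varepsilon/d\to\theta,\qquad v/d\rightharpoonup v^*\text{ in }L^2,\qquad\delta y_0/d\to z_0^*,\qquad|B_j|/d\to m_j^*,$$

*with $(v^*,z^*,m^*)\in\mathcal S_\infty(\theta)$, and*

$$\mathcal E\ge\frac{d^2}2\Omega(v^*,z^*,m^*)+\frac12\int\mathsf H_{uu}(v-d\,v^*)^2+\sum_j\Big(\int_{I_j}d\bar\mu\,|g(t,y)|+\int_{B_j}\Gamma_j\Big)+o(d^2). \tag{3.12}$$

*Proof.* The bound on $N$ follows from (3.11). Hence $|Z|=O(d^2)$, and by the Cauchy–Schwarz inequality,

$$\int_{B_j}\big(|t-\tau_j|+|u-\hat u_j|\big)\,dt=O(d^{3/2}). \tag{3.13}$$

For any smooth $F$, it follows that

$$F(t,u,y)-F(t,\bar u,\bar y)=DF(v,\delta y)+\sum_j[F]_j\mathbf 1_{B_j}+O(d^{3/2})\quad\text{in }L^1. \tag{3.14}$$

Extract a subsequence along which the stated limits exist. By (3.13), $\mathbf 1_{B_j}/d$ converges to $m_j^*\delta_{\tau_j}$. By (3.14) with $F=f$, the functions $(\delta y_t-\sum_j[f]_j|B_j\cap[0,t]|)/d$ converge uniformly. Thus $\delta y/d$ converges boundedly, and locally uniformly away from the $\tau_j$, to the solution of

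$$dz^*=Df(v^*,z^*)\,dt+\sum_jm^*_j[f]_j\delta_{\tau_j}.$$

Moreover, $d^{-2}\int_{B_j}\pi_j\delta y\to\frac12m_j^*\pi_j(\tau_j)(z^*_{\tau_j-}+z^*_{\tau_j+})$.

Divide the first three terms of $N$ by $d$ and pass to the limit. Strict complementarity gives $D\Phi z^*+\theta b=0$, and (2.3) away from the $\tau_j$. For $i\in\mathcal G_j$, (2.2) then shows that $Dg_i^{(q_i-1)}z^*$ vanishes on both sides of $\tau_j$. Its jump is $m_j^*a_{ij}$, so $m_j^*=0$ by Assumption 3(v). Hence the limit belongs to $\mathcal S_\infty(\theta)$.

Let $\tau$ be a touch point and $h\in\mathbb R$. Integrating $g_i^{(1)}(t,y_t)$ from $\tau$ to $\tau+hd$ gives

$$0\ge g_i(\tau+hd,y_{\tau+hd})=g_i(\tau,y_\tau)+d^2\big(\tfrac12g_i^{(2)}h^2+h\,Dg_i^{(1)}z^*_\tau+o(1)\big).$$

Optimizing in $h$ shows that the atoms of $\bar\mu$ in $N$ provide the touch-point terms of $\frac12d^2\Omega$.

Finally, $\mathsf H\to D^2H^a[\bar p,\bar\nu]$ and $\mathbf 1_A\to1$, boundedly and in measure. The terms of (3.10) that contain $\delta y$ therefore converge after division by $d^2$. Also,

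$$\int\mathsf H_{uu}(v)^2=d^2\int D^2_{uu}H^a(v^*)^2+\int\mathsf H_{uu}(v-d\,v^*)^2+o(d^2).$$

This proves (3.12). □

**Corollary 3.8.** *If $\varepsilon$ and $\|\delta y\|_\infty$ are small enough, then $\mathcal E\ge\vartheta s^2-C\varepsilon^2$.*

*Proof.* Otherwise there is a sequence with $\varepsilon+\|\delta y\|_\infty\to0$ whose $n$th term satisfies $\mathcal E<s^2/n-n\varepsilon^2$. Then $s>0$, and $s$ is bounded because the controls are. By (3.11), $N+\|v\|_2^2\to0$, hence $s\to0$. By (3.11) again, $\mathcal E\ge-Cs^2$, hence $\varepsilon/s\to0$.

Apply Lemma 3.7 with $d=s$. By (3.12) and Assumption 4, the limit is zero and $v/s\to0$ strongly. Every term in the definition of $s$ is then $o(s)$, which is absurd. □

**3.4.2. Proof of Theorem 3.2.** Choose $r_0$ according to Corollary 3.8. Then $V(0)=\phi(\bar y)$. Take a sequence $\varepsilon\to0$ and feasible trajectories with $\|\delta y\|_\infty\le r_0$ and cost $V(\varepsilon)+o(\varepsilon^\kappa)$. By Proposition 3.6 and Corollary 3.8, Lemma 3.7 applies with $d=\varepsilon^{\kappa/2}$.

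If $k=\infty$, then $\theta=1$, and (3.12) gives $\mathcal E\ge\frac12\varepsilon^2\Omega(v^*,z^*,m^*)+o(\varepsilon^2)$. Together with Proposition 3.6, this proves (i) and shows that the minimum is attained.

Let now $k<\infty$. Then $\theta=0$, so that $\Omega(v^*,z^*,m^*)\ge0$. Since $\kappa\ge5/3$, we also have $d^{3/2}=o(\varepsilon)$. Put $m^\varepsilon_j=|B_j|/\varepsilon$.

(a) *The needle lengths approach $M$.* Let $\lambda\in\Lambda_L$. On $A$, (2.6) gives $\mathcal H[\lambda]\ge-C(|v|^2+|\delta y|^2)$. On $Z$, $\mathcal H[\lambda]$ is bounded. On $B_j$,

$$\mathcal H[\lambda]=h_j[\lambda]+O\big(|t-\tau_j|+|u-\hat u_j|+|\delta y|\big).$$

By (2.5) and (3.13),

$$\varepsilon\bar\Psi b+o(\varepsilon)\ge\phi(y)-\phi(\bar y)\ge\varepsilon\Psi b+\sum_j|B_j|\,h_j[\lambda]+o(\varepsilon).$$

Thus $F_\lambda(m^\varepsilon)\le o(1)$. By Assumption 2(iii) and Lemma 3.3(i), we may apply this to a basis of $Y^\perp$ and to its opposite. Hoffman's error bound for polyhedra then gives $\operatorname{dist}(m^\varepsilon,M)\to0$.

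(b) *Rescaling at a tie with $k_j\le k$.* Let $\ell=\varepsilon^{1/(k_j+1)}$, so that $\varepsilon^{\kappa_j}=\varepsilon^2/\ell=\varepsilon\ell^{k_j}\ge d^2$. For $t=\tau_j+\ell\sigma\in I_j$, put

$$\mathsf v^\varepsilon(\sigma)=\frac\ell\varepsilon(v_t-d\,v_t^*),\qquad W_i^\varepsilon(\sigma)=\frac{g_i(t,y_t)}{\varepsilon\ell^{q_i-1}},\qquad\rho^\varepsilon=\frac\ell\varepsilon\mathbf 1_{B_j}(t)\,d\sigma,$$

and extend these by zero. The mass of $\rho^\varepsilon$ is $m_j^\varepsilon$. Since $N+\|v\|^2_2=O(d^2)$,

$$\|\mathsf v^\varepsilon\|_2\le C,\qquad\|W_i^\varepsilon\|_1\le C\ell^{k_j-q_i},\qquad\int\sigma^2d\rho^\varepsilon\le C\ell^{k_j-2}. \tag{3.15}$$

As functions of $\sigma$, $(\ell/\varepsilon)\,d\,v^*$ tends to zero in $L^2_{\rm loc}$, and $(\ell/\varepsilon)\delta y=O(\ell^{1/2})$. Apply (3.14) to $g_i^{(q_i)}$, $i\in\mathcal G_j$, and use $d^{3/2}=o(\varepsilon)$. With the gradient evaluated at $\tau_j$, we get

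$$(W_i^\varepsilon)^{(q_i)}=D_ug_i^{(q_i)}\mathsf v^\varepsilon+a_{ij}\rho^\varepsilon+o(1)\quad\text{in }L^1_{\rm loc}. \tag{3.16}$$

For $i\in\mathcal C_j$, the bound $\int_{A\cap I_j}|c_i(t,u,y)|=O(d^2)$ likewise gives $D_uc_i\,\mathsf v^\varepsilon\to0$ in $L^1_{\rm loc}$.

Test (3.16), for the index $i$ of Assumption 3(v), against nonnegative smooth functions with compact support. This shows that $\rho^\varepsilon$ is locally bounded. By (3.15), it is then bounded and tight. Along a subsequence, $\mathsf v^\varepsilon\rightharpoonup\mathsf v$ in $L^2$, $\rho^\varepsilon\to\rho$ narrowly, and $W_i^\varepsilon\to W_i$ weakly $*$ as measures for $q_i\le k_j$.

Put $X_i=D_ug_i^{(q_i)}\mathsf v$. The limits satisfy (3.2), so the $W_i$ are functions. By (3.15), they form a profile, of mass $m_j=\lim m^\varepsilon_j$. Moreover, $D_uG_j\mathsf v=(0,X)$.

In the variable $\sigma$, $v$ tends to zero in $L^2$, because $d^2/\ell\to0$. Hence $\mathsf H_{uu}$ tends locally in measure to the value of $D^2_{uu}H^a[\bar p,\bar\nu]$ at $\tau_j$. Lower semicontinuity, the definition of $Q_j$, and Lemma A.1 give

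$$\liminf\ \varepsilon^{-\kappa_j}\Big(\frac12\int_{I_j}\mathsf H_{uu}(v-d\,v^*)^2+\int_{I_j}d\bar\mu\,|g(t,y)|+\int_{B_j}\Gamma_j\Big)\ge E_jm_j^{\kappa_j}. \tag{3.17}$$

(c) *Conclusion.* By (3.12), the bracket in (3.17) is $O(\varepsilon^\kappa)$. Hence $m_j=0$ if $k_j<k$. By (a), and since projections of $M$ are closed, $(m_j)_{k_j\le k}$ extends to a point $m\in M$. This point is feasible in (3.3). Summing (3.17) over the ties of order $k$ gives

$$\liminf\varepsilon^{-\kappa}\mathcal E\ge\sum_{k_j=k}E_jm_j^\kappa\ge C_* .$$

Together with Proposition 3.6, this proves (ii). □

*Remark 3.9.* Let $k<\infty$. The proof shows that, along $o(\varepsilon^\kappa)$-optimal trajectories, $(|B_j|/\varepsilon)_{k_j\le k}$ is bounded, and that each of its limit points extends to a minimizer in (3.3).

## 4. Loss of existence

### 4.1. Statement

*Assumption 5.* Whenever $c(t,u,\bar y_t)\le0$, there is $v$ such that $D_uc_i(t,u,\bar y_t)v<0$ for all $i$ with $c_i(t,u,\bar y_t)=0$.

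**Theorem 4.1.** *Let Assumptions 1–5 hold, with $k=2$ and $r_0$ as in Theorem 3.2. Suppose that at some tie $j$ exactly one state constraint is active, that it has order one, and that $m_j>0$ for every minimizer in (3.3). Then, for all small $\varepsilon>0$, the infimum $V(\varepsilon)$ is not attained.*

### 4.2. Proof of Theorem 4.1

Suppose that $V(\varepsilon)$ is attained at $(u,y)$ along a sequence $\varepsilon\to0$. Then $s^2+N=O(\varepsilon^{5/3})$. In particular, $\|\delta y\|_\infty<r_0$ eventually, and $(u,y)$ is a strong local minimum of $(P_\varepsilon)$.

(a) *Convergence of the multipliers.* By compactness, Assumption 5 holds uniformly for states near $\bar y_t$. So $(u,y)$ satisfies the inward condition, and each admissible control value is a limit of strictly admissible ones. By [1, Theorem 3.1], a strong local minimum satisfying the inward condition has a generalized Pontryagin multiplier $(\beta^\varepsilon,\lambda^\varepsilon)$. Normalize it by

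$$\beta^\varepsilon+|\Psi^\varepsilon|+\|\nu^\varepsilon\|_1+\|\mu^\varepsilon\|=1.$$

The costates $p^\varepsilon$ are bounded in $BV$. Stationarity and Assumption 5 give $|\nu^\varepsilon_t|\le C|p^\varepsilon_t|$.

Extract a weak $*$ limit $(\beta,\lambda)$, with $p^\varepsilon$ converging a.e. The limit is nonzero, because $\nu^\varepsilon$ and $\mu^\varepsilon$ are nonnegative. Since $u\to\bar u$ in $L^1$, the costate equation, stationarity, and complementarity pass to the limit. So does the minimum principle tested with each $u^l$. Hence $(\beta,\lambda)$ is a generalized Pontryagin multiplier for $(\bar u,\bar y)$.

Apply (2.5) with the roles of $(u,y)$ and $(\bar u,\bar y)$ exchanged. On $A$, the integrand is at least $-C(|v|^2+|\delta y|^2)$, by (2.6). Elsewhere it is at least $-C|\delta y|$, by the minimum principle, because $\bar u_t$ is within $C|\delta y_t|$ of a control admissible at $y_t$. Thus

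$$\beta^\varepsilon(\phi(\bar y)-\phi(y))+\varepsilon\Psi^\varepsilon b\ge-Cs^2.$$

Dividing by $\varepsilon$ gives $\Psi b\ge\beta\bar\Psi b$. As in Lemma 3.4, it follows that $\lambda=\beta\bar\lambda$ and $\beta>0$.

Rescale so that $\beta^\varepsilon=1$. The nonnegative measures $\mu^\varepsilon$ converge weakly $*$ to $\bar\mu$, which has no atom near $\tau_j$. Therefore $p^\varepsilon\to\bar p$ uniformly near $\tau_j$.

(b) *The switching function.* Write $g$, $a$, and $\eta$ for the active constraint and its constants $a_{ij}$ and $\eta_{ij}$. At $(\tau_j,\bar y_{\tau_j},\bar p_{\tau_j})$, the Hamiltonian has exactly two minimizers, $\bar u_{\tau_j}$ and $u_j$. Both extend to smooth local solutions, which we call modes 0 and 1. Let $H^0(t,y,p)$ and $H^1(t,y,p)$ be their values.

On a small interval $I$ centered at $\tau_j$, and for small $\varepsilon$, $u_t$ is a.e. in one of these modes. It is in mode 1 where $\psi_t=(H^1-H^0)(t,y_t,p^\varepsilon_t)$ is negative, and in mode 0 where $\psi_t$ is positive.

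Where $g(t,y_t)<0$, the pair $(y,p^\varepsilon)$ follows the Hamiltonian vector field of the current mode. For both modes, $\dot\psi=\Theta(t,y,p^\varepsilon)$, with

$$\Theta=D_t(H^1-H^0)+D_yH^1\,D_pH^0-D_yH^0\,D_pH^1 .$$

Along the reference trajectory, the costate equation contains the additional term $d\bar\mu\,Dg$. Hence $0=\dot\Gamma_j(\tau_j)=\Theta-\eta a$ at the reference point. After shrinking $I$, both $\Theta$ and the value of $g^{(1)}$ in mode 1 have the sign of $a$ on $I$, for small $\varepsilon$.

(c) *Mode 1 is not used.* Let $I'$ be the middle third of $I$. For small $\varepsilon$, $\mu^\varepsilon$ charges both outer thirds. So each component of $\{t:g(t,y_t)<0\}$ that meets $I'$ is an interval $(t_0,t_1)\subset I$, with $g=0$ at both ends.

If $a>0$, then $\psi$ is strictly increasing on this interval, and mode 1 occupies an initial segment. On that segment $g$ increases from $0$, so the segment is empty. If $a<0$, then mode 1 occupies a final segment. On it $g$ decreases to $0$, so this segment is empty too.

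On the contact set, $g^{(1)}(t,u_t,y_t)=0$ a.e., which also excludes mode 1. Thus $|B_j\cap I'|=0$. Since $|B_j\setminus I'|\le CN=o(\varepsilon)$, we obtain $|B_j|/\varepsilon\to0$. This contradicts Remark 3.9. □

## Appendix A. The layer problem

Fix a tie with $k_j<\infty$. A profile is *regular* if:

- $X$ is bounded;
- functions $W_i$ satisfying (3.2) are given for all $i\in\mathcal G_j$;
- $X$, $\rho$, and the $W_i$ have compact support;
- $\int\sigma\,d\rho=0$, and $\rho$ has a bounded density when $k_j=2$.

The additional functions $W_i$ do not enter the energy.

**Lemma A.1.** *We have $0<E_j<\infty$. The infimum of the energy over profiles of mass $m$ is $E_jm^{\kappa_j}$, and it is approached by regular profiles.*

*Proof.* *Scaling.* For $m>0$ and $L=m^{1/(k_j+1)}$, replace $X$, $\rho$, $W_i$ by

$$\frac mLX(\cdot/L),\qquad\frac mL\rho(\cdot/L),\qquad mL^{q_i-1}W_i(\cdot/L).$$

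This multiplies the mass by $m$, and each nonzero term of the energy by $m^{\kappa_j}$.

*Positivity.* Take $i$ as in Assumption 3(v). Testing (3.2) with a cutoff gives $\rho([-1,1])\le C(\|W_i\|_1+\|X\|_2)$. The remaining mass is at most $\int\sigma^2d\rho$. Thus a profile of small energy has small mass, and $E_j>0$.

*Compact support.* Take a profile of finite energy. Let $\chi$ be a cutoff equal to $1$ on $[-L,L]$ and to $0$ outside $[-L-1,L+1]$, with derivatives bounded independently of $L$. Multiply $X$, $\rho$, and the $W_i$ by $\chi$, and add $(\chi W_i)^{(q_i)}-\chi W_i^{(q_i)}$ to $\chi X_i$.

On a unit interval, the derivatives of $W_i$ of order less than $q_i$ are bounded by a constant times the $L^1$ norm of $W_i$ plus the total variation of the measure $W_i^{(q_i)}$. So the added term tends to zero in $L^2$ as $L\to\infty$. Multiplication by a factor close to $1$ restores the mass.

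*Boundedness.* If $k_j=2$, mollify the whole profile. Then translate it so that $\rho$ is centered, which does not increase the energy.

Let $k_j\ge3$. For $q_i=k_j$, write $W_i$ as a cutoff of $a_{ij}m\,\sigma_+^{q_i-1}/(q_i-1)!$ plus a compactly supported $W^{q_i,2}$ function. Mollify the second term, and subtract a small multiple of a fixed cutoff to preserve the sign. This makes $X_i$ bounded and changes it little in $L^2$. Truncate the other components of $X$.

*Constraints with $q_i>k_j$.* Let $P$ be the $q_i$-fold primitive of $X_i+a_{ij}\rho$ that vanishes near $-\infty$. For large $L$ and $l<q_i$, we have $|P^{(l)}|\le CL^{q_i-1-l}$ on $[-2L,2L]$. Let $\chi\ge0$ equal $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, and put

$$W_i=\chi(\sigma/L)\,(P-CL^{q_i-1})\le0.$$

Then (3.2) holds after changing $X_i$ by a bounded function of $L^2$ norm $O(L^{-1/2})$.

*Finiteness.* If $k_j\ge3$, apply the last construction to all $i$, starting from $X=0$ and $\rho=\delta_0$. If $k_j=2$, take $\rho$ smooth with compact support, $W_i=0$, and $X_i=-a_{ij}\rho$. □

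**Proposition A.2.** *Suppose that a single state constraint, of order $q$, is active at the tie. Write $Q_j(X)=QX^2$ and omit the indices. Let $\gamma_*=\gamma$ if $q=1$, and let $\gamma_*=\min(\gamma,\eta a)$ if $q=2$ and $a>0$. In these two cases,*

$$E=\frac3{10}\,\gamma_*^{1/3}\Big(\frac{3Qa^2}2\Big)^{2/3}.$$

*Proof.* Let $L^3=3Qa^2/(2\gamma_*)$ and $\psi=\frac{\gamma_*}2(L^2-\sigma^2)_+$, so that $\int\psi=Qa^2$. For any profile of mass one,

$$\frac1a\int\psi X\,d\sigma+\int\psi\,d\rho\le\eta\int|W|\,d\sigma .$$

Indeed, both sides vanish if $q=1$. If $q=2$, the left side is $a^{-1}\langle\psi'',W\rangle$, and $\psi''\ge-\gamma_*$. The energy is therefore at least

$$\int\Big(\frac Q2X^2+\frac{\psi X}a\Big)d\sigma+\int\Big(\psi+\frac\gamma2\sigma^2\Big)d\rho\ \ge\ -\frac{\int\psi^2}{2Qa^2}+\frac{\gamma_*L^2}2=\frac3{10}\gamma_*L^2 .$$

Equality holds for $X=-\psi/(Qa)$ and the following choices. If $\gamma_*=\gamma$, take $\rho=\psi/(Qa^2)$ and $W=0$. Otherwise take $\rho=\delta_0$, and let $W$ be the double primitive of $X+a\delta_0$ from $-\infty$. It is supported in $[-L,L]$, and it is nonpositive by Jensen's inequality. □

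*Remark A.3.* The parabola is Epanechnikov's kernel [11]. For $q=2$ and $a>0$, the optimal profile above slides along the boundary when $\gamma<\eta a$. When $\gamma>\eta a$, it leaves the boundary and uses a single needle. For $k_j\ge3$, the layer problem is, on each half-line, of the type studied by Robbins [16].

## Appendix B. The solvability condition

If $\Lambda_L=\{\bar\lambda\}$, then $M=\mathbb R^J_+$. The next result covers, in particular, problems with a multiplier in $\Lambda_L$ whose Hamiltonian grows quadratically over the admissible controls.

**Proposition B.1.** *Let Assumptions 1–3 hold. If some $\lambda^0\in\Lambda_L$ satisfies $h_j[\lambda^0]>0$ for all $j$, then $M\ne\emptyset$.*

*Proof.* Let $\lambda\in\Lambda_L$ satisfy $h_j[\lambda]>0$ for all $j$. Consider admissible controls at $y=\bar y_t$.

- In case (A) of Lemma 2.3, $\mathcal H[\bar\lambda]\ge\frac\vartheta2|u-\bar u_t|^2$ and $\mathcal H[\lambda]\ge-C|u-\bar u_t|^2$.
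- Close to the ties, both functions are nonnegative.
- Elsewhere, $\mathcal H[\bar\lambda]$ has a positive lower bound and $\mathcal H[\lambda]$ is bounded.

Hence $(1-r)\bar\lambda+r\lambda\in\Lambda_P$ for small $r>0$, and so $\Psi b\le\bar\Psi b$.

It follows that $\bar\lambda$ maximizes $\Psi b$ over $\{\lambda\in\Lambda_L:h_j[\lambda]\ge0\text{ for all }j\}$. This convex program has the Slater point $\lambda^0$. So there is $m\ge0$ with $F_\lambda(m)\le0$ on $\Lambda_L$. By Lemma 3.3(i), whose proof does not use Assumption 4, and by Assumption 2(iii), equality holds. □

## Appendix C. An example for each exponent

Let $T=4$ and $q\ge1$. Let $\psi\ge0$ be smooth and vanish exactly on $[1,3]$. Let $\eta\ge0$ be smooth and positive exactly on $(1,3)$. Consider the problem

$$\min\int_0^4\Big(u_t^2\big(1+(t-2)^2+(u_t-1)^2\big)-\eta_tx_t\Big)dt$$

subject to

$$x^{(q)}=u,\qquad x_0=\dots=x_0^{(q-1)}=0,\qquad u^2\le4,\qquad x\le\psi,\qquad\int_0^4u_t^2\,dt\ge\varepsilon .$$

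It takes the form (2.1) once the two integrals are added as states starting from zero. The cost of a feasible trajectory is at least $\|u\|_2^2$. So $\bar u=0$ is the global solution of $(P_0)$, with quadratic growth. For the same reason, a trajectory of cost $O(\varepsilon)$ has a state uniformly close to $\bar y$.

Every Lagrange multiplier has $d\mu=\eta\,dt$, and the costates of $x,\dots,x^{(q-1)}$ vanish. These multipliers are parametrized by the multiplier $r\ge0$ of the integral constraint, and $\Psi b=r$. The space $Y$ has codimension one. The part of the Hamiltonian that depends on $u$ is

$$u^2\big(1-r+(t-2)^2+(u-1)^2\big).$$

Thus $\Lambda_P$ corresponds to $r\in[0,1]$, and $\bar\lambda$ to $r=1$.

The only tie is $(\tau,u)=(2,1)$, where $\gamma=2$, $Q=2$, and $a=1$. We have $h[\lambda]=1-r$, hence $M=\{1\}$. On $\mathcal S_\infty(0)$ we have $z_0=0$ and $\Omega=2\int(1+(t-2)^2)v^2dt$. Assumptions 1–5 therefore hold, and the global value satisfies

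$$V(\varepsilon)=\varepsilon+(E+o(1))\,\varepsilon^{2-\frac1{1+\max(q,2)}},\qquad E>0 .$$

For $q=2$, $E=\frac3{10}\big(9\min(2,\eta_2)\big)^{1/3}$. For $q=1$, $E=\frac3{10}18^{1/3}$, and by Theorem 4.1 the problem has no solution for any sufficiently small $\varepsilon>0$.

## REFERENCES

[1] J. F. Bonnans, X. Dupuis, and L. Pfeiffer, *Second-order necessary conditions in Pontryagin form for optimal control problems*, SIAM J. Control Optim., 52 (2014), pp. 3887–3916.

[2] J. F. Bonnans, X. Dupuis, and L. Pfeiffer, *Second-order sufficient conditions for strong solutions to optimal control problems*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 704–724.

[3] J. F. Bonnans and A. Hermant, *Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods*, ESAIM Control Optim. Calc. Var., 14 (2008), pp. 825–863.

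[4] J. F. Bonnans and A. Hermant, *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 26 (2009), pp. 561–598.

[5] J. F. Bonnans and N. P. Osmolovskii, *Second-order analysis of optimal control problems with control and initial-final state constraints*, J. Convex Anal., 17 (2010), pp. 885–913.

[6] J. F. Bonnans, L. Pfeiffer, and O. S. Serea, *Sensitivity analysis for relaxed optimal control problems with final-state constraints*, Nonlinear Anal., 89 (2013), pp. 55–80.

[7] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[8] P. Cannarsa, R. Capuani, and P. Cardaliaguet, *Mean field games with state constraints: From mild to pointwise solutions of the PDE system*, arXiv:1812.11374.

[9] A. V. Dmitruk, *Maximum principle for the general optimal control problem with phase and regular mixed constraints*, Comput. Math. Model., 4 (1993), pp. 364–377.

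[10] A. L. Dontchev and W. W. Hager, *Lipschitzian stability for state constrained nonlinear optimal control*, SIAM J. Control Optim., 36 (1998), pp. 698–718.

[11] V. A. Epanechnikov, *Non-parametric estimation of a multivariate probability density*, Theory Probab. Appl., 14 (1969), pp. 153–158.

[12] R. V. Gamkrelidze, *Principles of Optimal Control Theory*, Plenum Press, New York, 1978.

[13] A. Hermant, *Stability analysis of optimal control problems with a second-order state constraint*, SIAM J. Optim., 20 (2009), pp. 104–129.

[14] K. Malanowski and H. Maurer, *Sensitivity analysis for optimal control problems subject to higher order state constraints*, Ann. Oper. Res., 101 (2001), pp. 43–73.

[15] A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Transl. Math. Monogr. 180, AMS, Providence, RI, 1998.

[16] H. M. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., 31 (1980), pp. 85–99.
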